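# Sparse Linear Systems of Large Fixed Degree Observed Via Smooth Channels: Decoupling and a Criterion for Exact Belief Propagation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A bounded, zero-mean i.i.d. input is multiplied by a sparse random matrix, and each entry of the product is observed through a smooth channel. Guo and Wang showed that belief propagation (BP) approaches the *a posteriori* distribution if the degree tends to infinity and a scalar recursion has only one fixed point. This paper removes both requirements, assuming instead that the replica potential has a unique minimizer and that it is a stable fixed point. If it is the smallest fixed point, then at every sufficiently large *fixed* degree the large-system error of BP decays geometrically to zero with the number of iterations. If it is not, and the smallest fixed point is positive and stable, BP is strictly suboptimal. In both cases (in the second, under an identifiability condition) the posterior of finitely many symbols decouples into independent copies of one scalar channel, which becomes Gaussian as the degree grows. If zero is not a fixed point, the assumptions on the fixed points hold at almost every load. The main tool is a version of the scalar recursion that holds with small relative error at fixed degree.**

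## I. Introduction

In multiuser detection, compressed sensing and regression, a vector $\boldsymbol X$ must be inferred from noisy observations of the entries of $\underline{\boldsymbol S}\boldsymbol X$. A sparse matrix $\underline{\boldsymbol S}$ is attractive because an iteration of BP then has linear cost. That advantage is greatest when the degree stays bounded. This paper asks whether BP computes the true posterior in that regime.

For dense matrices, the replica method predicts that the system decouples into scalar Gaussian channels [2], [3]. Montanari and Tse [4] studied sparse matrices with binary inputs and Gaussian noise, and Guo and Wang [1] treated general inputs and channels. Theorem 2 of [1] states that BP is asymptotically optimal, and that each symbol sees a Gaussian channel, if the degree diverges and a scalar recursion has a unique fixed point. Rangan [5] obtained the corresponding result for relaxed BP. These arguments rest on the central limit theorem. At a fixed degree they leave an error that further iterations are not shown to remove.

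Later work on dense matrices established the replica formula for the mutual information [6], [7] and described posterior marginals [8]. At bounded degree, Montanari [9] showed that, with a little side information, the law of the marginals is a mixture of fixed points of density evolution. That result does not identify the fixed points. Variational formulas for the mutual information of sparse models are known under a convexity condition [10]. Exact optimality of BP at bounded degree has been proved for block models, starting with Mossel, Neeman and Sly [11] and continuing in [12]–[14]. Those proofs use the explicit form of the Ising or Potts update.

This paper treats bounded inputs and smooth channels at every sufficiently large fixed degree. Under the nondegeneracy conditions of Section III, BP is exact if and only if the scalar recursion started from zero reaches the minimizer of the replica potential. Other fixed points are allowed. The paper also finds the convergence exponent of BP in the limit of large degree, and gives a finite-size bound when the fixed point is unique. For identifiable channels it determines the limiting posterior, without side information, even where BP fails. The degree threshold is not explicit, and unbounded inputs and noiseless channels are not covered.

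Several ideas are borrowed. Comparing BP with a better informed estimator comes from [4], and pinning comes from [9]. Improving a rough bound by a contraction at large degree follows [11], and measuring the gap between degraded channels by information follows [12]. Increments of mutual information are used as in [6], and the Lindeberg method as in [15]. The main new ingredient is Proposition 4.

## II. Model and Formulation

### A. Linear System

The symbols $X_1,\dots,X_K$ are i.i.d. with law $P_X$, mean zero, variance $\sigma^2>0$ and support $\chi\subset[-B,B]$. Given $\boldsymbol W=\underline{\boldsymbol S}\boldsymbol X$, the chips $Y_1,\dots,Y_L$ are independent with densities $f(\cdot|W_l)$, taken with respect to a $\sigma$-finite measure $\mathrm dy$ on a standard Borel space. The estimator knows $P_X$, $f$ and $\underline{\boldsymbol S}$.

Throughout, $f(\cdot|w)$ is not constant in $w$, and the channel is *smooth*. This means that $f$ is positive, is three times continuously differentiable in $w$, and satisfies $\sup_w\int\theta(y,w)^pf(y|w)\,\mathrm dy<\infty$ for every $p$, where

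$$\theta(y,w)=\sup_{|u|\le1}\Big[\frac{f(y|w)}{f(y|w+u)}+\sum_{j=0}^3\frac{|\partial_w^jf(y|w+u)|}{f(y|w)}\Big].$$

Examples are Gaussian noise followed by any processing (such as quantization), the logistic channel, and Poisson channels with a bounded intensity whose logarithm has three bounded derivatives.

One statement below also needs the channel to be *identifiable*: for all small $s>0$, the map $\mu\mapsto\int f(\cdot|sx)\mu(\mathrm dx)$ is injective on the set $\mathcal P(\chi)$ of laws on $\chi$. This holds for additive Gaussian noise and for Poisson channels with strictly monotone intensity. For binary inputs it holds whenever $\partial_wf(\cdot|0)\ne0$.

### B. Random Ensemble and Large-System Limit

The entries $S_{lk}$ are i.i.d. Each equals $+s$ or $-s$ with probability $\Gamma/(2K)$ apiece, and is zero otherwise, where $s=\Gamma^{-1/2}$. This is the doubly Poisson ensemble of [1], normalized by the mean degree as in [4] rather than by the realized degree. A constant factor is absorbed into $f$. In the large-system limit, $K\to\infty$ and $L/K\to\alpha\in(0,\infty)$ with $\Gamma$ **fixed**. The load is $1/\alpha$.

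Let $\mu_k^{(t)}$ be the belief about $X_k$ after $t$ iterations of BP started from the prior. If the neighborhood of $X_k$ of depth $2t$ is a tree, this is the posterior given the chips in that tree. With $\|\cdot\|$ denoting total variation distance, the error of BP on $n$ symbols is

$$\mathcal E_n(t)=\mathsf E\big\|P_{X_1,\dots,X_n|\boldsymbol Y,\underline{\boldsymbol S}}-\mu_1^{(t)}\otimes\cdots\otimes\mu_n^{(t)}\big\|^2 .$$

## III. Main Results

For a law $\xi$ on $\mathbb R$, put

$$F_\xi(y|w)=\int f(y|w+u)\,\xi(\mathrm du),\qquad g=\partial_w\log F_\xi(y|0),\qquad G=\partial_w^2\log F_\xi(y|0).$$

Let $\mathcal I(\xi)$ be the mutual information across $f$ when the input has law $\xi$. For $q\in[0,\sigma^2]$, let $\xi_q=\mathcal N(V,\sigma^2-q)$ with a random mean $V\sim\mathcal N(0,q)$. With $N$ standard Gaussian, define

$$\Psi(q)=\mathsf E\!\int g^2F_{\xi_q}(y|0)\,\mathrm dy,\qquad J(q)=\mathsf E\,\mathcal I(\xi_q),\qquad Q(\eta)=\mathsf E\big\{(\mathsf E\{X|\sqrt\eta X+N\})^2\big\}.$$

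The scalar recursion and the replica potential are

$$T(q)=Q(\alpha\Psi(q)),\qquad \Phi_\alpha(q)=\alpha J(q)+\sup_{\eta\ge0}\Big[I(X;\sqrt\eta X+N)-\frac\eta2(\sigma^2-q)\Big].$$

This is the recursion of [1] in the form given in [5], which keeps track of $V$. It is shown below that $T$ is nondecreasing and $C^1$. Its smallest fixed point is $q_-=\lim_tT^t(0)$. A fixed point is *stable* if $T'<1$ there.

A *scalar channel* is any observation of $X\sim P_X$. It is identified with the law $\mathsf c$ of the resulting posterior $\mu$, which can be any law on $\mathcal P(\chi)$ with mean $P_X$. Spaces of laws carry the weak topology. Write $m(\mu)$ and $v(\mu)$ for the mean and variance of $\mu$. The *overlap* of the channel is $q(\mathsf c)=\mathsf E\,m(\mu)^2$, so its mean-square error is $\sigma^2-q(\mathsf c)$.

Density evolution maps $\mathsf c$ to the following channel $\mathcal D\mathsf c$. A root symbol has a Poisson$(\alpha\Gamma)$ number of chips. Each chip has a Poisson$(\Gamma)$ number of further symbols, and all edge weights are independent and uniform on $\pm s$. One observes the weighted tree, the chips, and each further symbol through an independent copy of $\mathsf c$.

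*Theorem 1:* Let $q^\circ$ be a stable fixed point of $T$. For every small $\epsilon>0$ and all sufficiently large $\Gamma$, the map $\mathcal D$ has exactly one fixed point $\mathsf c_\Gamma(q^\circ)$ with overlap within $\epsilon$ of $q^\circ$. It attracts every channel with overlap in this range. As $\Gamma\to\infty$, it converges to the Gaussian channel with SNR $\alpha\Psi(q^\circ)$.

The next result concerns the setting of [1].

*Theorem 2:* Suppose that $q_-$ is the only fixed point of $T$, and that $T'(q_-)<\rho<1$. There are $C$ and $\Gamma_0$ such that, for $L=\lfloor\alpha K\rfloor$, $\Gamma_0\le\Gamma\le K$, $n\le K$ and $t\ge1$,

$$\mathcal E_n(t)\le Cn\rho^t+n^2(C\Gamma)^{4t+2}/K .$$

No term here requires $\Gamma\to\infty$. For fixed $\Gamma$ and $n$, a logarithmic number of iterations makes the error polynomially small in $K$. If $\Gamma\to\infty$ with $\Gamma=K^{o(1)}$, Theorem 2 and Proposition 3 give the Gaussian decoupling of [1] for the present model. The main result allows any number of fixed points.

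*Theorem 3:* Suppose that $\Phi_\alpha$ has a unique minimizer $q^*$. Then $q^*$ is a fixed point of $T$. Suppose further that $T'(q^*)<\rho<1$. There are $C$ and $\Gamma_0$ such that the following hold for each fixed $\Gamma\ge\Gamma_0$ and all $n,t\ge1$.

1. If $q^*=q_-$, then $\limsup_{K\to\infty}\mathcal E_n(t)\le Cn\rho^t$.
2. If $q^*=q_-$, or if the channel is identifiable, then $P_{X_1,\dots,X_n|\boldsymbol Y,\underline{\boldsymbol S}}$ converges in distribution to $\mu_1\otimes\cdots\otimes\mu_n$, where the $\mu_i$ are independent with law $\mathsf c_\Gamma(q^*)$.
3. If $q^*>q_-$, $q_-$ is stable and $\Psi(0)>0$, then
$$\liminf_{K\to\infty}\mathsf E\big(\mathsf E\{X_1|\boldsymbol Y,\underline{\boldsymbol S}\}-m(\mu_1^{(t)})\big)^2\ge\tfrac12(q^*-q_-).$$

The condition $\Psi(0)>0$ says that zero is not a fixed point. Under it, the hypotheses are generic and the exponent is sharp.

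*Proposition 1:* Let $\Psi(0)>0$.

1. For almost every $\alpha$, the minimizer $q^*$ is unique and both $q^*$ and $q_-$ are stable.
2. If $0<\rho'<T'(q_-)<1$, there is $c>0$ such that $\liminf_K\mathcal E_1(t)\ge c\rho'^t$ for all large $\Gamma$ and all $t\ge1$.

Thus, if $\Psi(0)>0$, then at almost every load BP is exact at all large fixed degrees precisely when $q^*=q_-$.

For additive Gaussian noise of variance $\alpha$, which is unit noise in the scaling of [1], put $\eta=\alpha\Psi(q)$. Then

$$\frac1\eta=1+\frac{\sigma^2-q}{\alpha},\qquad T'(q)=\frac{\eta^2}{\alpha}\,\mathsf E\big\{\mathsf{var}(X|\sqrt\eta X+N)^2\big\}.$$

For binary inputs, [4, Theorem 2] states that the excess bit error rate of BP vanishes as the degree diverges, at loads below about $1.49$. By Theorem 3 it vanishes, as $t\to\infty$, at each large fixed degree whenever $q^*=q_-$ is stable. This includes loads at which several fixed points coexist.

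## IV. Proof

### A. Notation

Constants $C,c$ do not depend on $K$, $\Gamma$, $t$ or the scalar channels involved. The symbol $\varepsilon_\Gamma$ denotes a quantity that vanishes as $\Gamma\to\infty$, uniformly in those channels. Assume $2Bs\le1$. Primes on $f$ and $F$ are derivatives in $w$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

For $U\sim\xi$ and $Y\sim f(\cdot|U)$, let $\Theta(y)=\mathsf E\{\theta(Y,U)|Y=y\}\ge1$. By Jensen's inequality, for $|w|\le1$, $j\le3$ and every $\xi$,

$$|F_\xi^{(j)}(y|w)|\le\Theta F_\xi(y|0),\qquad F_\xi(y|w)\ge \frac{F_\xi(y|0)}{\Theta},\qquad\int\Theta^pF_\xi(y|0)\,\mathrm dy\le C_p. \tag{1}$$

For $j\le2$, the map $w\mapsto f^{(j)}(\cdot|w)$ is bounded and Lipschitz into $L^1(\mathrm dy)$.

*Proposition 2:*

1. Given a $\sigma$-field $\mathcal G$ and $(W_l)_{l\in\mathcal A}$, let the $Y_l$, $l\in\mathcal A$, be independent with densities $f(\cdot|W_l)$. Then $\imath=\log[\prod_{\mathcal A} f(Y_l|W_l)/p(Y_{\mathcal A}|\mathcal G)]$ satisfies $\|\imath\|_2\le C\sum_{\mathcal A}(1+\|W_l\|_2)$.
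2. The integrals $\int g^2F_\xi(y|0)\,\mathrm dy$ and $\int G^2F_\xi(y|0)\,\mathrm dy$ are bounded and weakly continuous in $\xi$. The functional $\mathcal I$ is weakly continuous on sets of bounded second moment.
3. Let $W$ be bounded and $|D|\le B$. The third derivative in $\tau$ of $\mathcal I(\text{law of }W+\tau D)$ is at most $C(1+\|W+\tau D\|_2)$ in absolute value.

*Proof:* 1) Since $\mathsf Ee^{-\imath}\le1$, the lower tail of $\imath$ is exponential. The density $f_0(y)=\frac12\int e^{-|w|}f(y|w)\,\mathrm dw$ satisfies

$$\log\frac{f(y|w)}{f_0(y)}\le1+|w|+\log\theta(y,w). \tag{2}$$

The remaining part of $\imath$ is $\log[\prod f_0(Y_l)/p(Y_{\mathcal A}|\mathcal G)]$. Its exponential has mean at most one, so its upper tail is exponential.

2) Realize a weakly convergent sequence of laws by almost surely convergent inputs. Then $F_\xi$, $F_\xi'$, $F_\xi''$ and the joint input–output densities converge in $L^1$. Hence $g$, $G$ and $\imath$ converge in distribution. Uniform integrability follows from (1) and part 1.

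3) Write $f=f(y|W+\tau D)$ and $\bar f=\mathsf Ef$, with dots for $\tau$-derivatives. The information is $\int(\mathsf E\{f\log f\}-\bar f\log\bar f)\,\mathrm dy$. The third derivative of the integrand is

$$\mathsf E\Big\{D^3\Big(f'''\log\frac f{\bar f}+\frac{3f'f''}f-\frac{f'^3}{f^2}\Big)\Big\}-\frac{3\dot{\bar f}\ddot{\bar f}}{\bar f}+\frac{\dot{\bar f}^3}{\bar f^2}.$$

Bound the integral of the logarithmic term by Cauchy–Schwarz and part 1, and the others by Jensen's inequality and smoothness. The lower derivatives are bounded in the same way, which justifies differentiating under the integral. ∎

Two further facts will be needed. First, $J$ is continuous and strictly decreasing. Indeed, for $q<q'$ the difference $J(q)-J(q')$ is the information in $Y$ about the increment of $V$, given $V$. If it vanished, a Gaussian smoothing of $w\mapsto f(\cdot|w)$ would be constant, and hence so would $f$.

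Second, fix a weighted forest and give its leaves a joint law $\Pi$. The joint density of the root values and the chips is continuous from $\Pi$ (weak topology) into $L^1$. Therefore the root posterior depends continuously on $\Pi$, in total variation and in probability. In particular, $\mathcal D$ is continuous.

### B. Density Evolution

For a law $\mathsf c$ on $\mathcal P(\chi)$, draw $r\sim\mathrm{Poisson}(\Gamma)$, uniform signs $\omega_i$, and $\mu_1,\dots,\mu_r$ from $\mathsf c$. Let $\xi_{\mathsf c}$ be the resulting random law of $s\sum_i\omega_iX_i$, where the $X_i\sim\mu_i$ are independent. Define

$$J_\Gamma(\mathsf c)=\mathsf E\,\mathcal I(\xi_{\mathsf c}),\qquad\kappa_\Gamma(\mathsf c)=\alpha\,\mathsf E_{\mu\sim\mathcal D\mathsf c}\{v(\mu)^2\}\;\mathsf E\!\int G^2F_{\xi_{\mathsf c}}(y|0)\,\mathrm dy .$$

Define $\kappa(q)$ in the same way, with $\xi_q$ in place of $\xi_{\mathsf c}$ and the Gaussian channel of SNR $\alpha\Psi(q)$ in place of $\mathcal D\mathsf c$. It is continuous in $q$.

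The following is a uniform version of the Gaussian approximation in [1], [5].

*Proposition 3:* If $\Gamma\to\infty$ and $q(\mathsf c)\to q$, where the channel $\mathsf c$ may vary with $\Gamma$, then $\mathcal D\mathsf c$ converges to the Gaussian channel with SNR $\eta=\alpha\Psi(q)$. Moreover,

$$|q(\mathcal D\mathsf c)-T(q(\mathsf c))|+|J_\Gamma(\mathsf c)-J(q(\mathsf c))|+|\kappa_\Gamma(\mathsf c)-\kappa(q(\mathsf c))|\le\varepsilon_\Gamma. \tag{3}$$

*Proof:* The mean $s\sum\omega_im(\mu_i)$ of $\xi_{\mathsf c}$ converges in law to $\mathcal N(0,q)$. Its variance $s^2\sum v(\mu_i)$ converges in probability to $\sigma^2-q$. The summands are $O(s)$, so the central limit theorem shows that $\xi_{\mathsf c}$ converges in distribution to $\xi_q$, jointly with its second moment. That moment has mean $\sigma^2$. By Proposition 2, $J_\Gamma$ and the expected integrals of $g^2$ and $G^2$ converge.

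Take as reference law the one in which the root's input is replaced by $0$. By (1), the log-likelihood ratio of the root value $x$ is, uniformly in $|x|\le B$,

$$xH+\frac{x^2}2s^2\sum_lG_l+O\Big(s^3\sum_l\Theta_l^{C}\Big),\qquad H=s\sum_l\omega_lg_l .$$

Under the reference law, $\mathsf Eg=0$ and $\mathsf EG=-\mathsf Eg^2$. Thus $H$ converges in law to $\mathcal N(0,\eta)$, $s^2\sum G_l\to-\eta$, and the remainder vanishes in probability.

Le Cam's third lemma transfers this to the true law. There $(X,H)$ converges to $(X,\eta X+\sqrt\eta N)$, and the posterior is at vanishing total variation distance from the law proportional to $e^{Hx-\eta x^2/2}P_X(\mathrm dx)$. Finally, (3) follows because every sequence of overlaps has a convergent subsequence. ∎

The additive error in (3) cannot prove exactness at fixed $\Gamma$. The remedy is to compare two channels directly.

Call $(\mathsf c^-,\mathsf c^+)$ a *nested pair* if the observation $O^+$ includes the observation $O^-$. Let $\mu^\pm$ be the posteriors and $q^\pm$ the overlaps, and put

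$$a=\mathsf E(m(\mu^+)-m(\mu^-))^2=q^+-q^-,\qquad b=\mathsf E\|\mu^+-\mu^-\|^2,\qquad e=I(X;O^+|O^-).$$

Then $a\le4B^2b$, and $2b\le e$ by Pinsker's inequality. The pair $(\mathcal D^t\mathsf c^-,\mathcal D^t\mathsf c^+)$ is again nested. Denote its three quantities by $a_t,b_t,e_t$.

*Proposition 4:* The map $T$ is $C^1$ with $T'=\kappa\ge0$. For every nested pair,

$$\big|a_1-[T(q^+)-T(q^-)]\big|\le\varepsilon_\Gamma\,b,\qquad 2b_1\le e_1\le C_1(a+s^2b). \tag{4}$$

*Proof:* Give each non-root symbol an independent uniform label in $[0,1]$. At stage $\tau$, reveal $O^+$ for the symbols with label at most $\tau$, and $O^-$ for the rest. Given the tree and labels, the root posterior is a martingale with one jump per symbol. Hence $a_1$ is the expected sum of the squared jumps of its mean. By the chain rule, $e_1$ is the expected sum of the divergences across the jumps.

Apply the Palm formula for Poisson processes, first to the chips and then to the symbols of a chip. Each expected sum becomes $\alpha\Gamma^2\int_0^1\mathrm d\tau$ times the expected contribution of one added symbol with label $\tau$. Put $\mathsf c_\tau=(1-\tau)\mathsf c^-+\tau\mathsf c^+$. That contribution involves three independent objects:

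- the root posterior $\pi$ from the other chips, which has law $\mathcal D\mathsf c_\tau$;
- the function $F=F_\xi$, where $\xi\sim\xi_{\mathsf c_\tau}$ describes the other symbols of the chip;
- the pair $(\mu^-,\mu^+)$ of the added symbol.

Let $y$ be the chip output, and let $\omega_0,\omega$ be the signs of its edges to the root and to the added symbol. Write

$$F^\mu(w)=\int F(y|w+\omega sx')\,\mu(\mathrm dx').$$

The root posteriors before and after the jump are $\pi^\pm(\mathrm dx)\propto F^{\mu^\pm}(\omega_0sx)\,\pi(\mathrm dx)$.

Set $\nu=\mu^+-\mu^-$, $\delta=m(\mu^+)-m(\mu^-)$, $d=\|\mu^+-\mu^-\|$ and $F_0=F(y|0)$. Since $\nu$ has total mass zero, Taylor's theorem and (1) give, for $|w|\le Bs$,

$$F^\nu(w)=\omega s\delta F'(y|0)+O(s^2d\,\Theta F_0),\qquad (F^\nu)'(w)=\omega s\delta F''(y|0)+O(s^2d\,\Theta F_0).$$

For $\mu_\lambda=\mu^-+\lambda\nu$, the function $F^{\mu_\lambda}$ and its derivative are within $O(s\Theta F_0)$ of $F_0$ and $F'(y|0)$. Also $F^{\mu_\lambda}\ge F_0/\Theta$. Now consider

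$$R(x)=\log\frac{F^{\mu^+}}{F^{\mu^-}}(\omega_0sx)=\int_0^1\frac{F^\nu}{F^{\mu_\lambda}}(\omega_0sx)\,\mathrm d\lambda .$$

Differentiating the quotient in $x$ and using $|\delta|\le2Bd$ yields

$$R(x)-R(0)=\omega_0\omega s^2\delta\,G\,x+O(s^3d\,\Theta^C). \tag{5}$$

The essential point is that the remainder carries the factor $d$.

Let $\pi_\lambda\propto e^{\lambda R}\pi^-$. Its log-density with respect to $\pi$ has oscillation $O(s\Theta^2)$, so $v(\pi_\lambda)=v(\pi)+O(s\Theta^2)$. By (5),

$$m(\pi^+)-m(\pi^-)=\int_0^1\mathsf{cov}_{\pi_\lambda}(x,R)\,\mathrm d\lambda=\omega_0\omega s^2\delta\,G\,v(\pi)+O(s^3d\,\Theta^C),$$

$$D(\pi^+\|\pi^-)=\int_0^1\lambda\,\mathsf{var}_{\pi_\lambda}(R)\,\mathrm d\lambda\le Cs^4\Theta^C(\delta^2+s^2d^2).$$

Given the three objects, $y$ has density $F_0(1+O(s\Theta))$. Integrate over $y$ using (1), then use independence and $\Gamma^2s^4=1$. This gives the bound on $e_1$, together with

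$$a_1=a\int_0^1\kappa_\Gamma(\mathsf c_\tau)\,\mathrm d\tau+O(sb).$$

Since $q(\mathsf c_\tau)=q^-+\tau a$, (3) gives $|a_1-\int_{q^-}^{q^+}\kappa|\le\varepsilon_\Gamma b$.

Finally, take nested erasure channels with any prescribed overlaps $q^-<q^+$ and let $\Gamma\to\infty$. By (3), $a_1\to T(q^+)-T(q^-)$. Hence $T'=\kappa$, and (4) follows. ∎

### C. Contraction

Let $q^\circ$ be a fixed point with $T'(q^\circ)<\rho<1$. Let $\mathcal W_\epsilon$ be the set of channels with overlap within $\epsilon$ of $q^\circ$.

*Proposition 5:* For small $\epsilon$ and large $\Gamma$, the map $\mathcal D$ preserves $\mathcal W_\epsilon$ and $\mathcal W_{2\epsilon}$. Every nested pair in $\mathcal W_{2\epsilon}$ satisfies $e_t\le C\rho^t$ for $t\ge1$.

*Proof:* Choose $\epsilon$ so that $T'\le\rho_1<\rho$ within $2\epsilon$ of $q^\circ$. Invariance follows from (3). By (4),

$$a_{t+1}\le\rho_1a_t+\varepsilon_\Gamma b_t,\qquad b_{t+1}\le C_1(a_t+s^2b_t).$$

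Put $z=(\rho-\rho_1)/C_1$. For large $\Gamma$ we have $\varepsilon_\Gamma+zC_1s^2\le\rho z$, so

$$a_{t+1}+zb_{t+1}\le\rho\,(a_t+zb_t).$$

Since $a_0$ and $b_0$ are bounded, (4) gives the claim. ∎

*Proof of Theorem 1:* Take $\mathsf c_0,\mathsf c_1\in\mathcal W_\epsilon$, not necessarily nested, and put $r=\lceil\sigma^2/\epsilon\rceil$. Consider the mixtures $(1-i/r)\mathsf c_0+(i/r)\mathsf c_1$ for $0\le i\le r$.

Two consecutive mixtures differ only on an event of probability $1/r$ independent of $X$. Revealing $X$ on that event gives a channel in $\mathcal W_{2\epsilon}$ which forms a nested pair with each of them. Apply Proposition 5 to these $2r$ pairs. It follows that $\mathcal D^t\mathsf c_0$ and $\mathcal D^t\mathsf c_1$ are within $C\rho^{t/2}$ in the Wasserstein distance built on the Prokhorov metric.

Taking $\mathsf c_1=\mathcal D\mathsf c_0$ shows that $\mathcal D^t\mathsf c_0$ is Cauchy. Its limit is a fixed point by continuity, and does not depend on $\mathsf c_0$. By (3), its overlap tends to $q^\circ$ as $\Gamma\to\infty$. Proposition 3 identifies the limiting channel. ∎

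*Proof of Theorem 2:* Let $\mathsf c_\emptyset$ reveal nothing and let $\mathsf c^+$ reveal $X$. Both $T^t(0)$ and $T^t(\sigma^2)$ tend to $q_-$. By (3), for large $\Gamma$, both channels enter $\mathcal W_\epsilon$ after a number of steps independent of $\Gamma$. Thus (4) and Proposition 5 give $e_t\le C\rho^t$.

Explore the depth-$2t$ neighborhoods of $X_1,\dots,X_n$, coupling them with $n$ independent Poisson trees. When $r$ vertices have been found, the coupling fails at the next vertex with probability at most $C(\Gamma^2+r\Gamma)/K$. The size of the Poisson forest has second moment at most $n^2(C\Gamma)^{4t}$. So the total failure probability is at most $n^2(C\Gamma)^{4t+2}/K$.

By convexity, revealing the leaves to the optimal estimator can only increase its expected squared distance from the BP beliefs. Given the leaves, the trees are independent of one another and of the other chips. Pinsker's inequality bounds their contribution by $ne_t/2$. ∎

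### D. The Overlap of the Posterior

When there are several fixed points, revealing the leaves gives away too much. This subsection locates the overlap of the actual posterior.

Let $I_L=I(\boldsymbol X;Y_1,\dots,Y_L|\underline{\boldsymbol S})$ and $\varphi(\alpha)=\min_q\Phi_\alpha(q)$. The following case of [7, Theorem 1 and its corollary for the mutual information] is used.

> Let the matrix have i.i.d. $\mathcal N(0,1/K)$ entries, and let $P_X$ be nondegenerate with finite third moment. Let $Y_l=\psi(W_l,U_l)$ with i.i.d. $U_l$, where $\psi$ takes finitely many values in $\mathbb N$ and, for almost every $u$, is almost everywhere continuous in $w$. If $L/K\to\alpha$, then $I_L/K\to\varphi(\alpha)$.

*Proposition 6:* In the sparse ensemble, $\limsup_K|I_L/K-\varphi(\alpha)|\le Cs$.

*Proof:* First let the matrix be Gaussian, and quantize the output to a finite-valued $[Y]$. Inverse distribution functions give a representation $\psi$. It is admissible because all but countably many level sets of a function are Lebesgue null. Quantization reduces $I_L$ by at most $\sum_lI(W_l;Y_l|[Y_l])$. By Proposition 2, each term tends to $I(W;Y|[Y])$ with $W\sim\mathcal N(0,\sigma^2)$. That quantity also bounds the change in $J(q)$, for every $q$, and it is arbitrarily small for a suitable quantizer. So the quoted formula extends to $f$.

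Next replace the Gaussian entries by sparse ones, one at a time. In the chain rule, only $I(\boldsymbol X;Y_l|\boldsymbol Y_{-l},\underline{\boldsymbol S})$ depends on $S_{lk}=\tau$. Apply Proposition 2(3) under the posterior given the other chips, with $D=X_k$. After averaging, the third derivative is at most $C(1+|\tau|)$. The two entry laws have the same first two moments, so each replacement costs at most $C(s/K+K^{-3/2})$. Sum over the $LK$ entries. ∎

The function $\varphi$ is a minimum of affine functions of $\alpha$ with slopes $J(q)$, and $\Phi_\alpha$ is lower semicontinuous. Hence $\varphi$ is concave. Since $J$ is continuous and strictly decreasing, $\varphi$ is differentiable at $\alpha$ exactly when the minimizer is unique, and then $\varphi'(\alpha)=J(q^*)$.

We now pin a few symbols, following [9]. Let $M=\lceil\sqrt{\log K}\rceil$. Divide $[-B,B]$ into $M$ equal cells, and write $[x]$ for the cell of $x$. Draw $j$ uniformly from $\{0,\dots,M-1\}$, and draw independent uniform indices $k_1,k_2,\dots$.

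Let $\mathcal G_l$ be generated by the first $l$ rows and chips. Let $\mathcal F_l$ contain in addition the *pins*: $j$, the indices $k_1,\dots,k_j$, and the cells $[X_{k_1}],\dots,[X_{k_j}]$. Let $\hat{\mathsf c}_l$ be the empirical law of the $K$ marginals given $\mathcal F_l$, and put $\hat q_l=q(\hat{\mathsf c}_l)$. Two facts hold as $K\to\infty$, uniformly in $l$.

**(F1)** The mean of $\hat{\mathsf c}_l$ tends to $P_X$ in probability. Indeed, it is a conditional expectation of the empirical law of $\boldsymbol X$.

**(F2)** Given $\mathcal F_l$, the joint posterior of $r$ uniformly drawn symbols is at vanishing expected Prokhorov distance from the product of its marginals, for each fixed $r$.

To see (F2), let $h_i$ be the entropy of $[X_{k_{i+1}}]$ given $\mathcal G_l$, all indices, and the first $i$ cells. By exchangeability, $h_i$ is nonincreasing, and it lies in $[0,\log M]$. The expected divergence between the joint law of the next $r$ cells and the product of their marginals is

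$$\mathsf E\sum_{i<r}(h_j-h_{j+i})\le r^2\,\frac{\log M}{M}.$$

Now use Pinsker's inequality and the vanishing cell width.

*Proposition 7:* Let the minimizer $q^*$ at $\alpha$ be unique, and let $\delta>0$. There is $\gamma>0$ such that, for all large fixed $\Gamma$,

$$\mathsf P\{|\hat q_L-q^*|>\delta\}\to0\quad\text{whenever }L/K\to\alpha\text{ or }L/K\to\alpha-\gamma.$$

*Proof:* In Steps 1–3, $\Gamma$ is fixed and implied constants may depend on it.

*Step 1: the information density concentrates.* Let $\imath_L=\log[p(\boldsymbol Y|\boldsymbol X,\underline{\boldsymbol S})/p(\boldsymbol Y|\underline{\boldsymbol S})]$. It is a function of independent variables: the symbols, and the rows together with their channel noise.

Deleting chip $l$ gives an information density that does not depend on row $l$ or its noise. Deleting all chips adjacent to symbol $k$ gives one that does not depend on $X_k$. By Proposition 2(1), applied given $\underline{\boldsymbol S}$, each deletion changes $\imath_L$ by $O(1)$ in $L^2$. The Efron–Stein inequality yields $\mathsf{var}\,\imath_L=O(K)$.

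*Step 2: its increments determine the overlap.* Let $\boldsymbol S_l$ denote row $l$, and put

$$\zeta_l=\log\frac{f(Y_l|W_l)}{p(Y_l|\mathcal F_{l-1},\boldsymbol S_l)} .$$

Conditioning on the pins changes $\imath_L$ by at most $2M\log M$ in $L^1$. By Step 1, for $L_1<L_2=O(K)$,

$$\sum_{L_1<l\le L_2}\zeta_l=I_{L_2}-I_{L_1}+o_P(K).$$

Write $\zeta_l=\zeta_l'-\zeta_l''$ with $\zeta_l'=\log[f(Y_l|W_l)/f_0(Y_l)]$. Both parts are bounded in $L^2$, by (2) and the tail bounds in Proposition 2(1).

The part $\zeta_l''$ is $\mathcal F_l$-measurable, so $\sum(\zeta_l''-\mathsf E\{\zeta_l''|\mathcal F_{l-1}\})$ is a martingale of size $O(\sqrt K)$. The $\zeta_l'$ are i.i.d. given $\boldsymbol X$. Changing one symbol changes their conditional mean by $O(1/K)$, so this mean has variance $O(1/K)$. Hence $\sum\zeta_l'$ and $\sum\mathsf E\{\zeta'_l|\mathcal F_{l-1}\}$ are both within $O(\sqrt K)$ of their common expectation in $L^2$. We may therefore replace each $\zeta_l$ in the sum by $\mathsf E\{\zeta_l|\mathcal F_{l-1}\}$.

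This conditional expectation is the average, over a new row, of $\mathcal I$ at the posterior law of $W_l$. By (F2) and Proposition 2, it equals $J_\Gamma(\hat{\mathsf c}_{l-1})+o(1)$ in $L^1$. Extend $J$ by zero beyond $\sigma^2$. By (F1), continuity of $J_\Gamma$, and (3),

$$\Big|\frac1{L_2-L_1}\sum_{L_1\le l<L_2}J(\hat q_l)-\frac{I_{L_2}-I_{L_1}}{L_2-L_1}\Big|\le\varepsilon_\Gamma+o_P(1) \tag{6}$$

whenever $L_2-L_1$ is of order $K$.

*Step 3: the overlap is asymptotically monotone.* Let $l\le l'$ and $\boldsymbol m=\mathsf E\{\boldsymbol X|\mathcal F_l\}$. By (F1) and (F2) with $r=2$,

$$|\boldsymbol X-\boldsymbol m|^2/K=\sigma^2-\hat q_l+o(1)\quad\text{in }L^1.$$

The conditional expectation of the left side given $\mathcal F_{l'}$ is at least the average posterior variance, which is $\sigma^2-\hat q_{l'}+o(1)$. Thus $\mathsf E(\hat q_l-\hat q_{l'})^+\to0$ uniformly.

*Step 4: conclusion.* Put $L'=\lfloor\gamma K\rfloor$. Step 3 and (6) give

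$$\frac{I_{L+L'}-I_L}{L'}-\varepsilon_\Gamma-o_P(1)\le J(\hat q_L)\le\frac{I_L-I_{L-L'}}{L'}+\varepsilon_\Gamma+o_P(1).$$

Choose $\gamma$ so that all difference quotients of $\varphi$ on $[\alpha-2\gamma,\alpha+\gamma]$ are as close as desired to $J(q^*)$. Then take $\Gamma$ large and apply Proposition 6. The claim follows because $J$ is strictly decreasing on $[0,\sigma^2]$. ∎

### E. From the Tree to the Graph

By compactness, every subsequence has a further subsequence along which $\hat{\mathsf c}_L$ converges in distribution to a random $\mathsf c$. By (F1), $\mathsf c$ is almost surely a scalar channel.

*Proposition 8:* Along such a subsequence, for all $n,t\ge1$, the posterior of $X_1,\dots,X_n$ given $\mathcal F_L$ converges in distribution to $\bigotimes_i\mu_i$. Given $\mathsf c$, the $\mu_i$ are independent with law $\mathcal D^t\mathsf c$. Moreover,

$$\limsup\mathcal E_n(t)\le\frac n2\,\mathsf E\,e_t,$$

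where $e_t$ refers to the pair $(\mathsf c_\emptyset,\mathsf c)$.

*Proof:* By symmetry, the roots may be chosen uniformly at random. Their depth-$2t$ neighborhood converges to a forest of independent Poisson trees. Condition on its weighted shape, which has $n_c$ chips, $n_s$ interior symbols and $r$ leaves.

Set the rows of these chips to zero and call the resulting matrix $\underline{\boldsymbol S}'$. Given the positions of the forest's vertices, $\underline{\boldsymbol S}'$ has the original law conditioned on $n_c$ specified rows and $n_s$ specified columns being zero. Averaging over the positions, its density relative to the original law is proportional to

$$\frac{(Z_c)_{n_c}(Z_s)_{n_s}}{L^{n_c}K^{n_s}}.$$

Here $Z_c$ and $Z_s$ count the zero rows and zero columns, and $(\cdot)_n$ is a falling factorial. This ratio is at most one. It tends in probability to a positive constant, since $Z_c/L\to e^{-\Gamma}$ and $Z_s/K\to e^{-\alpha\Gamma}$. Hence the law of $\underline{\boldsymbol S}'$ approaches the original law in total variation.

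Given $\underline{\boldsymbol S}'$, the leaves are asymptotically independent uniform symbols. The interior symbols are isolated in $\underline{\boldsymbol S}'$, and with probability $1-o(1)$ they are not pinned. So the system can be coupled, with probability $1-o(1)$, to a pinned system of the *same size* to which the forest is attached at $r$ uniform symbols.

The root posterior is then the forest posterior whose leaf law $\Pi$ is the joint posterior of those $r$ symbols. By (F2), $\Pi$ converges in distribution to a product of $r$ independent draws from $\mathsf c$. Continuity in $\Pi$ proves the first claim. It also shows that the expected squared distance between the pinned posterior and the BP beliefs converges to its value on the Poisson forest. That value is at most $\frac n2\mathsf Ee_t$ by Pinsker's inequality. By convexity, removing the pins cannot increase the expected squared distance. ∎

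*Proof of Theorem 3:* Proposition 8 with $n=t=1$ gives $\mathsf Eq(\mathsf c)=\mathsf Eq(\mathcal D\mathsf c)$. Use Proposition 7 and (3), and let $\Gamma\to\infty$ and then $\delta\to0$. This gives $T(q^*)=q^*$.

Now take $q^\circ=q^*$ in Proposition 5. By Proposition 7, for large $\Gamma$, every subsequential limit $\mathsf c$ lies in $\mathcal W_\epsilon$ almost surely.

*Part 1.* If $q^*=q_-$, then $\mathcal D^t\mathsf c_\emptyset$ enters $\mathcal W_\epsilon$ after a bounded number of steps, while $\mathcal D^t\mathsf c$ stays there. Hence $e_t\le C\rho^t$ almost surely, and Proposition 8 applies.

*Part 2.* If $q^*=q_-$, the BP beliefs are asymptotically independent with law $\mathcal D^t\mathsf c_\emptyset$, which tends to $\mathsf c_\Gamma(q^*)$. The claim follows from part 1.

In general, let $t\to\infty$ in Proposition 8 and apply Theorem 1. This proves the claim for the *pinned* posterior, along any sequence with $L/K\to\alpha$. It remains to remove the pins when the channel is identifiable.

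The data carry at most $M\log M$ nats about the pins. By the chain rule there is $l\in[L-\sqrt K,L]$ with

$$I(\text{pins};Y_{l+1}|\mathcal G_l,\boldsymbol S_{l+1})\to0 .$$

With probability bounded away from zero, row $l+1$ has a single nonzero entry, equal to $s$, in a uniform position. Write $\mu_k^{\mathcal H}$ for the posterior of $X_k$ given $\mathcal H$. Pinsker's inequality gives

$$\mathsf E\int\Big|\int f(y|sx)\,(\mu_1^{\mathcal F_l}-\mu_1^{\mathcal G_l})(\mathrm dx)\Big|\,\mathrm dy\to0 .$$

A continuous injection on the compact set $\mathcal P(\chi)$ has a uniformly continuous inverse. So $\mu_1^{\mathcal G_l}$ has the same limiting law as $\mu_1^{\mathcal F_l}$, namely $\mathsf c_\Gamma(q^*)$. This is also the limiting law of $\mu_1^{\mathcal F_L}$. Since $\mathcal G_l\subset\mathcal G_L\subset\mathcal F_L$, for continuous $\phi$,

$$\mathsf E\big(\mu_1^{\mathcal F_L}(\phi)-\mu_1^{\mathcal G_L}(\phi)\big)^2\le\mathsf E\,\mu_1^{\mathcal F_L}(\phi)^2-\mathsf E\,\mu_1^{\mathcal G_l}(\phi)^2\to0 .$$

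Together with (F2), this gives

$$\mathsf E\Big\{\prod_i\phi_i(X_i)\Big|\mathcal F_L\Big\}=\prod_i\mu_i^{\mathcal G_L}(\phi_i)+o(1)\quad\text{in }L^1.$$

Conditioning on $\mathcal G_L$ shows that the pinned and unpinned joint posteriors have the same limit.

*Part 3.* Let $\delta=(q^*-q_-)/6$. Stability of $q_-$ and (3) give $q(\mathcal D^t\mathsf c_\emptyset)\le q_-+\delta$ for all $t$ and large $\Gamma$. So the limiting mean-square error of BP is at least $\sigma^2-q_--\delta$. By orthogonality, it suffices to construct an estimator with limiting mean-square error at most $\sigma^2-q^*+2\delta$.

Put $L_0=L-\lfloor\gamma K\rfloor$. By Proposition 7, $\mathsf E\{\boldsymbol X|\mathcal F_{L_0}\}$ has mean-square error per symbol at most $\sigma^2-q^*+\delta+o(1)$. Given $\mathcal G_{L_0}$ and the pinned indices, it is one of at most $M^M=K^{o(1)}$ known vectors $\boldsymbol u\in[-B,B]^K$. The remaining chips will select among these candidates.

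Since $\Psi(0)>0$, the set $\mathcal Y_+=\{y:F'_{\xi_0}(y|0)>0\}$ and the function $p(w)=\int_{\mathcal Y_+}f(y|w)\,\mathrm dy$ satisfy $c_0=\mathsf Ep'(\sigma N)>0$. Define

$$\hat R(\boldsymbol u)=\frac1{c_0(L-L_0)}\sum_{l>L_0}(\boldsymbol S_l\cdot\boldsymbol u)\,1\{Y_l\in\mathcal Y_+\}.$$

Condition on $\boldsymbol X$ and the candidates. Then $\hat R(\boldsymbol u)$ has variance $O(1/K)$. With $W_{l,-k}=W_l-S_{lk}X_k$, a symmetric Taylor expansion gives

$$\mathsf E\{S_{lk}\,p(W_l)\}=K^{-1}\big[X_k\,\mathsf Ep'(W_{l,-k})+O(s^2)\big].$$

By the central limit theorem, $|\mathsf Ep'(W_{l,-k})-c_0|\le\varepsilon_\Gamma+o_P(1)$ uniformly in $k$. Chebyshev's inequality and a union bound now give

$$\max_{\boldsymbol u}|\hat R(\boldsymbol u)-\boldsymbol u\cdot\boldsymbol X/K|\le\varepsilon_\Gamma+o_P(1).$$

The candidate minimizing $|\boldsymbol u|^2/K-2\hat R(\boldsymbol u)$ therefore has loss within $4\varepsilon_\Gamma+o_P(1)$ of the best candidate. Losses are bounded, so it is the required estimator for large $\Gamma$. ∎

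### F. Genericity and Sharpness

*Proof of Proposition 1:* 1) The function $Q$ is $C^1$ with $Q'(\eta)=\mathsf E\{\mathsf{var}(X|\sqrt\eta X+N)^2\}>0$ [16]. Hence $\Psi=Q^{-1}\circ T/\alpha$ is $C^1$, nondecreasing and positive. The fixed points are the values $Q(\eta)$ at which

$$A(\eta):=\eta/\Psi(Q(\eta))=\alpha,$$

and at such a point $A'=(1-T')/\Psi$. By Sard's theorem, for almost every $\alpha$ no fixed point has $T'=1$.

Since $T(q)>q$ on $[0,q_-)$, we have $T'(q_-)\le1$. The concave function $\varphi$ is differentiable outside a countable set. On the remaining values of $\alpha$, the minimizer $q^*$ is unique, continuous and nondecreasing, because $J(q^*)=\varphi'(\alpha)$. The identity $A(Q^{-1}(q^*))=\alpha$ then forces $A'\ge0$, that is, $T'(q^*)\le1$.

2) Apply (4) to the nested pairs $(\mathcal D^t\mathsf c_\emptyset,\mathcal D^{t+1}\mathsf c_\emptyset)$. For large $\Gamma$, from some fixed time $t_0$ on, their overlaps lie in an interval on which $T'\ge\rho''>\rho'$. Since $T'(q_-)>0$, the sequence $T^t(0)$ never reaches $q_-$. By (3), $a_{t_0}\ge a_*>0$ for all large $\Gamma$.

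Put $A_0=\max(1/a_*,2C_1/\rho')$, so that $b_{t_0}\le A_0a_{t_0}$. If $b_t\le A_0a_t$ and $\Gamma$ is large, (4) gives

$$a_{t+1}\ge(\rho''-\varepsilon_\Gamma A_0)a_t\ge\rho'a_t,\qquad b_{t+1}\le2C_1a_t\le A_0a_{t+1}.$$

By induction, $a_t\ge c\rho'^t$ for $t\ge t_0$. The limiting excess mean-square error of BP after $t$ iterations is at least $a_{\max(t,t_0)}$, and it is at most $4B^2\liminf_K\mathcal E_1(t)$. ∎
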